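# HIGH NOISE MAKES THE OCBAss ALLOCATION FOR SUBSET SELECTION NEARLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The OCBAss procedure of Gao and Chen (2015) selects the top $m$ of $k$ simulated designs by steering the budget toward a set of balance conditions. These conditions can admit arbitrarily poor allocations, so they do not determine how well the procedure works. We analyze the procedure itself, with sample means and sample variances, for independent normal outputs with distinct means. We measure an allocation by the ratio of its static large deviations rate to the optimal rate. If all standard deviations are multiplied by $\rho$ and the incremental budget is $\Delta$, then in the long run this ratio is almost surely at least $1-C\Delta/\rho^2$, where $C$ depends only on the unscaled problem. Under a connectivity condition, it tends to exactly 1 once $\Delta/\rho^2$ is small enough. Two examples with four designs show that the order $\Delta/\rho^2$ cannot be improved in general, and that one design with a small variance can drive the ratio arbitrarily close to zero. Finally, updating the hardest comparison less often makes the allocation converge to the optimum at every noise level.

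## 1 INTRODUCTION

We study how to divide a simulation budget among $k$ designs in order to identify the $m$ designs with the smallest means. The optimal computing budget allocation (OCBA) approach to this ranking and selection problem has two steps. One derives conditions for an optimal static allocation, and then gives each new replication to a design that helps to restore those conditions. The approach is justified only if the second step leads to a good allocation.

For $m=1$ this question is well understood. The conditions originate in Chen et al. (2000) and Glynn and Juneja (2004), and they determine the optimal allocation uniquely. Sequential rules that balance them converge to it (Chen and Ryzhov 2019, 2023, Li and Gao 2023).

For general $m$, Chen et al. (2008) gave an allocation based on a separating constant. Gao and Chen (2015) derived a balance equation between the optimal and non-optimal subsets and built OCBAss on it. Their conditions are necessary but not sufficient. You et al. (2023) gave necessary and sufficient conditions using dual variables, and introduced information-directed selection (IDS); see also Qin and You (2026). Zhang et al. (2023) proved convergence of another sequential rule under the assumption that the necessary conditions have a unique solution. Goldberger and Rudi (2026) gave a rule that attains at least half of the best posterior error rate. The optimum can also be reached by repeatedly solving optimization problems (Garivier and Kaufmann 2016, Wang et al. 2021). To our knowledge, the long-run allocation of OCBAss for $1<m<k-1$ has remained undetermined.

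We show that its quality depends on a parameter absent from all the static conditions: the overall level of noise. Assume independent normal outputs with distinct means. Let $\rho$ be a common multiplier of the standard deviations and $\Delta$ the incremental budget. Call the ratio of an allocation's static rate to the optimal rate its *efficiency*. The following statements hold almost surely as the budget grows.

- The loss of efficiency of OCBAss is at most $C\Delta/\rho^2$, with $C$ depending on the unscaled problem. If the comparisons with positive optimal multipliers form a connected graph, the loss is zero for all sufficiently small $\Delta/\rho^2$ (Theorem 7).
- If the hardest comparison is recomputed only at iterations $1,4,9,\ldots$, the loss is zero for every problem, every $\rho$ and every $\Delta$ (Theorem 8).
- For $m=2$, means $1,2,3,4$ and standard deviations $10,\varepsilon,10,10$, the efficiency of OCBAss is $O(\varepsilon)$, while that of equal allocation exceeds $0.24$ (Theorem 9).
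- On another problem with four designs, the loss is at least $c\Delta/\rho^2$ when $\Delta$ is large and $\Delta/\rho^2$ is small (Theorem 10).

The mechanism is as follows. While one pair of designs remains the hardest to compare, the global balance equation splits replications within that pair in the IDS proportions. Each change of pair passes an imbalance from one pair to another. Noise makes these changes rare, because it sends the estimated indices on long excursions away from one another.

Several of our tools have precedents. Bandyopadhyay et al. (2024) use fluid limits for selecting the best design. Relative entropy is a classical potential for multiplicative algorithms such as that of Cover (1984). Our count of pair changes is a discrete form of Tanaka's local time argument. The influence of noise on motion along intersecting switching surfaces is studied by Jeffrey et al. (2018).

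Section 2 states the problem and the procedure. Section 3 proves the two optimality theorems, Section 4 analyzes the two examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Let $k\ge3$ and $1\le m<k$. Design $l$ has outputs $N(J_l,\rho^2\sigma_l^2)$, independent across replications and designs. The means are distinct and all $\sigma_l$ are positive. We call $(k,m,J,\sigma)$ the *problem* and $\rho>0$ the *noise level*. We use the following notation:

- $S_o$, $S_n$: the $m$ designs with the smallest means, and the remaining designs;
- $e=(i,j)$: a pair in $S_o\times S_n$, with gap $\delta_e=J_j-J_i$;
- $\Delta$: the number of replications per iteration;
- $\gamma=\sqrt\Delta/\rho$: the signal-to-noise scale of one iteration;
- $n_l$: the number of replications of design $l$, divided by $\Delta$;
- $|n|=\sum_l n_l$ and $\alpha=n/|n|$.

For $e=(i,j)$ and $l\in e$, define

$$
I_e(n)=\frac{\delta_e^2}{\sigma_i^2/n_i+\sigma_j^2/n_j},\qquad
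h_{e,l}=\frac{\sigma_l^2/n_l}{\sigma_i^2/n_i+\sigma_j^2/n_j},\qquad
A_{e,l}=\frac{\delta_eh_{e,l}}{\sigma_l}.
$$

Set $h_{e,l}=A_{e,l}=0$ for $l\notin e$. For $l\in e$, direct calculation gives

$$
I_e=\frac{\delta_e^2h_{e,l}n_l}{\sigma_l^2},\qquad
A_{e,l}=\frac{\sigma_lI_e}{\delta_en_l},\qquad
\frac{\partial I_e}{\partial n_l}=\frac{h_{e,l}I_e}{n_l}=A_{e,l}^2. \tag{1}
$$

Let $\Gamma=\min_eI_e$. With $T$ replications in fixed proportions $\alpha$, the probability of false selection is $\exp\{-T\Gamma(\alpha)/(2\rho^2)+o(T)\}$. Let $\alpha^*$ maximize $\Gamma$ over probability vectors, with value $\Gamma^*$. The efficiency of $\alpha$ is

$$
\operatorname{Eff}(\alpha)=\Gamma(\alpha)/\Gamma^*.
$$

Neither $\alpha^*$ nor the function $\operatorname{Eff}$ depends on $\rho$. Our results concern this measure of an allocation. The error exponent of a sequential procedure is a different quantity (Wu and Zhou 2018, Li and Wan 2026).

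The conditions of Gao and Chen (2015) consist of the balance equation

$$
\sum_{i\in S_o}\frac{\alpha_i^2}{\sigma_i^2}=\sum_{j\in S_n}\frac{\alpha_j^2}{\sigma_j^2} \tag{2}
$$

and the requirement that $\min_{e\ni l}I_e(\alpha)=\Gamma(\alpha)$ for every $l$. They give no positive lower bound on efficiency. For example, take $m=2$, $J=(1,2,3,4)$ and unit variances. Every allocation $(a,\frac12-a,\frac12-a,a)$ with $0<a\le1/16$ satisfies them, and its rate $8a(\frac12-a)$ tends to zero with $a$.

**OCBAss Allocation Procedure.** Simulate each design $n_0\ge2$ times. At iteration $t=1,2,\ldots$:

1. Estimate the two subsets by sorting the sample means. Find the pair $e_t$ with the smallest estimate of $I_e$, using sample means and sample variances. We call it the *hardest pair*.
2. Estimate the two sides of (2). If the left side is smaller, give $\Delta$ replications to the first member of $e_t$. Otherwise give them to the second member.

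We write $l_t$ for the design simulated, and $n(t)$ and $\alpha(t)$ for the allocation before iteration $t$. Ties between pairs have probability zero.

## 3 LONG-RUN SIMULATION BUDGET ALLOCATION

We first show that approximate balance within every pair implies near-optimality. We then show that noise produces such balance.

### 3.1 Optimality Conditions and Pairwise Balance

Consider the convex program

$$
\min\ \sum_l\sigma_l^2/v_l\qquad\text{s.t.}\quad v>0,\quad v_i+v_j\le\delta_e^2\ \text{ for all }e=(i,j). \tag{3}
$$

For a positive probability vector $\alpha$, the point $v_l(\alpha)=\sigma_l^2\Gamma(\alpha)/\alpha_l$ is feasible and has value $1/\Gamma(\alpha)$. By homogeneity of $\Gamma$, every feasible point has value at least $1/\Gamma^*$. Hence $v^*=v(\alpha^*)$ is optimal. The Karush-Kuhn-Tucker conditions give multipliers $\mu_e\ge0$, supported on tight constraints, with

$$
\sigma_l^2/(v_l^*)^2=\sum_{e\ni l}\mu_e\qquad\text{for all }l. \tag{4}
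$$

Summing over either subset shows that $\alpha^*$ satisfies (2). We call the problem *connected* if the multipliers can be chosen so that the pairs with $\mu_e>0$ form a connected graph on the $k$ designs.

Put

$$
L(\alpha)=\frac{\Gamma^*}{\Gamma(\alpha)}-1,\qquad d(\alpha)^2=\sum_l\frac{(\alpha_l^*-\alpha_l)^2}{\alpha_l}.
$$

**Lemma 1** *Let $\alpha$ be a positive probability vector.*

*(a) $d(\alpha)^2\le L(\alpha)$. In particular, $\alpha^*$ is unique.*

*(b) If $I_e(\alpha)=\Gamma(\alpha)$, then $\sum_lh_{e,l}(\alpha)\,\alpha_l^*/\alpha_l\ge1+L(\alpha)$.*

*(c) If the problem is connected, $\alpha$ satisfies (2), and $\min_l\alpha_l\ge c_0>0$, then $d(\alpha)\le CL(\alpha)$. Here $C$ depends only on the problem and $c_0$.*

*Proof.* Write $v=v(\alpha)$. The derivative of the objective in (3), at $v^*$ in the direction $v-v^*$, is nonnegative. Thus $\sum_l\sigma_l^2v_l/(v_l^*)^2\le1/\Gamma^*$. This says that $\sum_l(\alpha_l^*)^2/\alpha_l\le\Gamma^*/\Gamma(\alpha)$, which is (a).

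By Jensen's inequality, the sum in (b) is at least

$$
\Big(\sum_lh_{e,l}\,\alpha_l/\alpha_l^*\Big)^{-1}=\frac{I_e(\alpha^*)}{I_e(\alpha)}\ge1+L.
$$

For (c), convexity and (4) give

$$
\frac{L}{\Gamma^*}\ge\sum_l\frac{\sigma_l^2}{(v_l^*)^2}(v_l^*-v_l)=\sum_{e=(i,j)}\mu_e(\delta_e^2-v_i-v_j).
$$

Every term on the right is nonnegative, so $(v_i-v_i^*)+(v_j-v_j^*)=O(L)$ whenever $\mu_e>0$. By connectivity, there is a number $r$ such that $v_l-v_l^*=r+O(L)$ on $S_o$ and $v_l-v_l^*=-r+O(L)$ on $S_n$.

Both $v$ and $v^*$ are zeros of $\sum_{S_o}\sigma_i^2/v_i^2-\sum_{S_n}\sigma_j^2/v_j^2$. Between these points, its partial derivatives are bounded and bounded away from zero. They are negative on $S_o$ and positive on $S_n$. The mean value theorem gives $r=O(L)$. Hence $v-v^*=O(L)$ and $\alpha-\alpha^*=O(L)$. □

Define the *upper mean* of a real sequence by

$$
\langle g\rangle=\sup_{0\le a<b}\ \limsup_{t\to\infty}\frac1{(b-a)t}\sum_{at\le s<bt}g_s.
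$$

Its *lower mean* is $-\langle-g\rangle$. A sequence is *negligible* if its partial sums are $o(t)$. Adding a negligible sequence changes neither mean.

Let $w_t=\alpha_{l_t}(t)/\sigma_{l_t}^2$. For $e=(i,j)$, put

$$
f_e(t)=w_t\,\mathbf 1\{e_t=e\}\big(\mathbf 1\{l_t=i\}-\mathbf 1\{l_t=j\}\big).
$$

This measures the contribution of pair $e$ to the difference between the two sides of (2). The next lemma is deterministic.

**Lemma 2** *Consider any sequence of choices $l_t\in e_t$ such that*

1. *$\liminf_t\min_l\alpha_l(t)\ge c_0>0$;*
2. *$I_{e_t}(n(t))/\Gamma(n(t))\to1$;*
3. *$\langle f_e\rangle\le\kappa$ and $\langle-f_e\rangle\le\kappa$ for every $e$.*

*Then $\liminf_t\operatorname{Eff}(\alpha(t))\ge\exp(-C\kappa^2)$. If, in addition, the problem is connected, all limit points of $\alpha(t)$ satisfy (2), and $\kappa\le c$, then $\alpha(t)\to\alpha^*$. The constants $c,C>0$ depend only on the problem and $c_0$.*

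*Proof.* Take any sequence $t_r\to\infty$. Count the iterations before $\tau t_r$ at which $(e_t,l_t)=(e,l)$, and divide by $t_r$. Along a subsequence, these functions of $\tau\ge0$ converge locally uniformly to Lipschitz functions. Their derivatives $q_{e,l}$ are nonnegative and sum to 1.

Put $q_l=\sum_eq_{e,l}$ and use the time variable $s=\log\tau\in\mathbb R$. The limiting proportions satisfy $\alpha_l\ge c_0$ and $\alpha'=q-\alpha$ almost everywhere. Their value at $s=0$ is the limit of $\alpha(t_r)$.

By assumption 2, $q_{e,l}=0$ almost everywhere on the set where $I_e(\alpha)>\Gamma(\alpha)$. Assumption 3 holds on every time interval, so it gives

$$
\left|q_{e,i}\alpha_i/\sigma_i^2-q_{e,j}\alpha_j/\sigma_j^2\right|\le\kappa\qquad\text{almost everywhere}.
$$

With $\lambda_e=q_{e,i}+q_{e,j}$, this implies $|q_{e,l}-\lambda_eh_{e,l}|\le C\kappa$. Therefore the probability vector $p_l=\sum_e\lambda_eh_{e,l}$ satisfies

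$$
\sum_l(q_l-p_l)^2/\alpha_l\le\kappa_1^2,\qquad\text{where }\kappa_1=C\kappa.
$$

Let $H=\sum_l\alpha_l^*\log(\alpha_l^*/\alpha_l)$. Then $0\le H\le d^2\le L$. Lemma 1(b) and the Cauchy-Schwarz inequality yield

$$
H'=1-\sum_l\frac{\alpha_l^*p_l}{\alpha_l}-\sum_l\frac{(\alpha_l^*-\alpha_l)(q_l-p_l)}{\alpha_l}
\le-L+\kappa_1d\le\frac{\kappa_1^2-L}{2}. \tag{5}
$$

Thus $H'\le(\kappa_1^2-H)/2$. Since $H$ is bounded on the whole real line, $H\le\kappa_1^2$. Integrating (5) over $[-1,0]$ shows that $L\le3\kappa_1^2$ at some point of that interval.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, by (1),

$$
(\log\Gamma(\alpha))'=\sum_e\lambda_e(\log I_e(\alpha))'
=\sum_l\frac{(p_l-\alpha_l)(q_l-\alpha_l)}{\alpha_l}\ge-\frac{\kappa_1^2}{4},
$$

where we used $ab\ge-(a-b)^2/4$. It follows that $\log(\Gamma^*/\Gamma(\alpha))\le4\kappa_1^2$ at $s=0$. This proves the first assertion.

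Under the additional assumptions, Lemma 1(c) gives $\kappa_1d\le L/2$ for small $\kappa$. Then (5) gives $H'\le-H/2$, and boundedness forces $H\equiv0$. □

### 3.2 Analysis of the OCBAss Procedure

Put $\gamma_0=\min\{1,\min_l\sigma_l/(2\max_e\delta_e)\}$. For $\gamma\le\gamma_0$, the positive constants $c,C$ in this subsection depend only on the problem. For larger $\gamma$ they may also depend on $\gamma$ and $\Delta$. Statements about a sample path hold almost surely and for all sufficiently large $t$. No uniformity in the parameters is claimed for $o(\cdot)$ terms.

Let $\mathcal F_t$ be the history before iteration $t$. We use the martingale strong law in the following form (Hall and Heyde 1980, Theorem 2.18). If $g_t$ is $\mathcal F_{t+1}$-measurable and $E[g_t^2\mid\mathcal F_t]=O(\sqrt t)$ almost surely, then $g_t-E[g_t\mid\mathcal F_t]$ is negligible. By splitting $t$ into residue classes, the same holds for bounded $\mathcal F_{t+M}$-measurable $g_t$ with $M$ fixed.

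**Lemma 3** *Every design is simulated infinitely often.*

*Proof.* Let $F$ be the set of designs simulated finitely often. Each sample mean and variance converges, to its final value for $l\in F$ and to its true value otherwise. There are countably many possibilities for $F$ and the final sample sizes. Hence the limiting means are almost surely distinct and the limiting variances positive, and the estimated subsets are eventually constant.

Neither estimated subset lies within $F$. If one did, its side of (2) would eventually stay below the other side, and it would receive every increment.

Suppose $F$ is nonempty. The estimated index of a pair with no member in $F$ diverges. The other indices have finite limits, which are almost surely distinct. Indeed, if one of two pairs has a member in $F$ that the other lacks, that member's sample mean has a density given all the other quantities involved. Otherwise the pairs share their only member in $F$, and its two partners have different means on the same side of it.

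The hardest pair is therefore eventually constant and has a member in $F$. The estimated subset containing that member then lies within $F$, a contradiction. □

Thus all estimates converge to the true values, and eventually the estimated subsets are correct. Let $\bar J_l$ be the sample mean and $s_l^2$ the sample variance divided by $\rho^2$. Define

$$
x_e(t)=\gamma\,\frac{(\bar J_j-\bar J_i)^2}{s_i^2/n_i+s_j^2/n_j},\qquad
Y_t=\frac1{|n|}\Big(\sum_{i\in S_o}\frac{n_i^2}{s_i^2}-\sum_{j\in S_n}\frac{n_j^2}{s_j^2}\Big).
$$

The hardest pair minimizes $x_e$, and $l_t\in S_o$ exactly when $Y_t<0$. Also $x_e/(\gamma I_e(n))\to1$.

Let $z_t\in\mathbb R^\Delta$ be the standardized outputs of iteration $t$. This is a standard normal vector independent of $\mathcal F_t$. Put

$$
\xi_t=\Delta^{-1/2}\sum_rz_{t,r},\qquad\eta_t=\Delta^{-1}\sum_rz_{t,r}^2,\qquad\zeta_t=\tfrac54(2-\eta_t).
$$

Then $E\eta_t=1$, $\operatorname{Var}\eta_t=2/\Delta$, and $Ee^{\eta_t/4}\le\sqrt2$ for every $\Delta$.

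Write $l=l_t$, and let $\theta_tn_l/\sigma_l^2$ be the increment of $n_l^2/s_l^2$. With upper signs for $l\in S_o$, here and below,

$$
Y_{t+1}=\frac{|n|}{|n|+1}(Y_t\pm w_t\theta_t). \tag{6}
$$

The sample mean changes by $(\sigma_l\xi_t/\gamma+J_l-\bar J_l)/(n_l+1)$. If $b_r$ are the deviations of the new outputs from the old sample mean, the sum of squared deviations increases by

$$
\sum_rb_r^2-\frac{(\sum_rb_r)^2}{\Delta(n_l+1)}.
$$

First-order expansion gives, for $e\ni l$,

$$
\frac{x_e(t+1)}{x_e(t)}=1+\frac1{n_l}\Big[\mp\frac{2\sigma_l\xi_t}{\gamma\delta_e}+h_{e,l}(2-\eta_t)+o(1)\Big],
\qquad\theta_t=3-\eta_t+o(1), \tag{7}
$$

uniformly for $z_t$ in a bounded set.

For arbitrary $z_t$, the increase in the sum of squares lies between $0$ and $\Delta\rho^2\sigma_l^2\{\eta_t+o(1)(1+\eta_t)\}$. Using $1/(1+u)\ge1-u$, we get $3-\eta_t-o(1)(1+\eta_t)\le\theta_t\le3+o(1)$. In particular,

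$$
\zeta_t+\tfrac14\le\theta_t\le4. \tag{8}
$$

To control the errors in the sample variances, define $Z_1=0$ and $Z_{t+1}=(Z_t-w_t\zeta_t)^+$. Since $E\zeta_t=5/4$, there is $\lambda_0>0$, independent of $\Delta$, such that $Ee^{-u\zeta_t}\le1-u$ for $0\le u\le\lambda_0\max_l\sigma_l^{-2}$.

**Lemma 4** *We have $|Y_t|\le C+Z_t$, $e^{\lambda_0Z_t}\le t^3$, and $\langle w_tZ_t\rangle\le C$. In particular, $Y_t=O(\log t)$, and all limit points of $\alpha(t)$ satisfy (2).*

*Proof.* By (6) and (8), $|Y_{t+1}|\le\max\{|Y_t|-w_t\zeta_t,\,4w_t\}$. Lemma 3 implies that $Y_t$ changes sign infinitely often. Induction from a late sign change proves the first bound.

Next, $Ee^{\lambda_0Z_{t+1}}\le Ee^{\lambda_0Z_t}+1$. Markov's inequality and the Borel-Cantelli lemma give the second bound. The third follows by applying the martingale strong law to

$$
Z_{t+1}^2-Z_t^2\le-2w_t\zeta_tZ_t+w_t^2\zeta_t^2,
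$$

whose left side is negligible. □

**Lemma 5** *For every $\gamma>0$, $\liminf_t\min_l\alpha_l(t)\ge c$.*

*Proof.* Call an iteration *lean* if the simulated design has at most $2k$ times as many replications as its partner. At a lean iteration,

$$
c\,n_{l_t}\le I_{e_t}(n)\le2\Gamma(n)\le C\min_ln_l.
$$

Since $\min_ln_l$ is nondecreasing, there are at most $C\min_ln_l(t)+O(1)$ lean iterations before $t$. It suffices to show that a positive fraction of iterations are lean.

At most $t/2+O(1)$ of the first $t$ iterations simulate a design whose current proportion is at most $1/(2k)$. At each of the others, $w_s\ge c_1>0$. By Lemma 4, there is a constant $K$ such that at least $t/4$ iterations $s<t$ satisfy both $\alpha_{l_s}(s)>1/(2k)$ and $|Y_s|\le K$.

Fix such an $s$ and put $l=l_s$. Choose a bounded set $B\subset\mathbb R^\Delta$ as follows.

- If $\gamma\le\gamma_0$, let $B=\{1\le\pm\xi\le1.1,\ \eta\le2.6\}$. Its probability is bounded below uniformly in $\Delta$, because $\Delta\eta-\xi^2$ is independent of $\xi$, nonnegative, and has mean $\Delta-1$.
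- Otherwise, let $B=\{1.5\le\pm z_r\le1.6\text{ for all }r\}$.

By (7), simulating $l$ with $z\in B$ decreases every $x_e$ with $e\ni l$ and gives $\theta\ge1/3$. The other indices do not change, so the hardest pair still contains $l$.

Suppose the next $M=\lceil3K/c_1\rceil+1$ output vectors lie in $B$. Then $l$ is simulated until $Y$ changes sign, which takes at most $M$ iterations. The next iteration simulates a partner of $l$, and it is lean because $\alpha_l>1/(2k)$.

This event has conditional probability $P(B)^M$, and each lean iteration arises from at most $M$ values of $s$. The martingale strong law completes the proof. □

By Lemma 5 and the law of the iterated logarithm, all estimation errors are $O(t^{-1/3})$. Also $|z_t|=O(\sqrt{\log t})$. The errors in (7) therefore tend to zero along the sample path without a restriction on $z_t$. Using (1), for every pair $e$,

$$
x_e(t+1)-x_e(t)=\mp2A_{e,l_t}\xi_t+\gamma A_{e,l_t}^2(2-\eta_t)+o(1). \tag{9}
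$$

Similarly, $Y_{t+1}-Y_t=\pm w_t(3-\eta_t)+o(1)$. Hence

$$
2f_e(t)-\mathbf 1\{e_t=e\}(Y_{t+1}-Y_t)\quad\text{is negligible}. \tag{10}
$$

In (9), the noise is of order 1 and the drift is of order $\gamma$. Near a tie, the noise lowers the smallest index on average. Only the drift can make up this loss, so near ties must be rare. Let $\chi_t=\mathbf 1\{e_{t+1}\ne e_t\}$.

**Lemma 6** *If $\gamma\le\gamma_0$, then $\langle\chi_t\rangle\le C\gamma$ and $\langle\chi_tZ_{t+1}\rangle\le C\gamma/\sqrt\Delta$.*

*Proof.* Let $G_t$ be the difference between the two smallest indices $x_e(t)$. We first show that, for each fixed $\beta>0$,

$$
\langle e^{-\beta G_t}\rangle\le C_\beta\gamma. \tag{11}
$$

Let $a$ be the vector of coefficients of $\xi_t$ in (9), and let $e$ and $g$ be the hardest and second hardest pairs. Lemma 5 gives $|a_e|\ge c$. If $l_t\notin g$, then $a_g=0$. If $l_t\in g$, then $a_g/a_e=\delta_eI_g/(\delta_gI_e)$ by (1), and $\delta_e\ne\delta_g$ because the means are distinct. Along iterations with $G_t\le\sqrt t$ we have $I_g/I_e\to1$. Thus $|a_e-a_g|\ge c$ at those iterations.

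Define $\Phi(x)=-\beta^{-1}\log\sum_u\exp(-\beta x_u)$, and let $\pi$ be the probability vector proportional to $\exp(-\beta x_u)$. Then

$$
\begin{aligned}
\Phi(x+a\xi)+\Phi(x-a\xi)-2\Phi(x)
&=-\frac1\beta\log\sum_{u,u'}\pi_u\pi_{u'}\cosh\big(\beta(a_u-a_{u'})\xi\big)\\
&\le-\frac1\beta\log\big(1+\pi_e\pi_g\beta^2(a_e-a_g)^2\xi^2\big).
\end{aligned}
$$

Here $\pi_e\pi_g\ge c\exp(-\beta G_t)$. By symmetry of $\xi_t$, the conditional mean of $\Phi(x+a\xi_t)-\Phi(x)$ is at most $-c_\beta e^{-\beta G_t}+o(1)$. The $o(1)$ term covers the case $G_t>\sqrt t$.

The function $\Phi$ is 1-Lipschitz in the maximum norm. The remaining terms of (9) therefore add at most $C\gamma(2+\eta_t)+o(1)$ to its increment. On the other hand, $\Phi(x(t))=\gamma\Gamma(n(t))+o(t)$, and $\Gamma(n(t))$ is nondecreasing. So the increments of $\Phi$ over any window in the definition of the upper mean sum to at least $-o(t)$. The martingale strong law gives (11).

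By (9), no index changes by more than $D_t/2$, where $D_t=C(1+|\xi_t|+\eta_t)$. Hence both $\chi_t$ and $e^{-\beta G_{t+1}}$ are at most $e^{\beta(D_t-G_t)}$. For small $\beta$, (11) now proves the first assertion.

For the second, set $\lambda=\lambda_0/12$ and $Q_t=(e^{\lambda Z_t}-1)e^{-\beta G_t}$. Lemma 4 gives $Q_t\le t^{1/4}$. Both $Q_{t+1}$ and $\lambda\chi_tZ_{t+1}$ are at most

$$
R_t=\Big[Q_te^{-\lambda w_t\zeta_t}+e^{-\beta G_t}\big(e^{-\lambda w_t\zeta_t}-1\big)^+\Big]e^{\beta D_t}.
$$

Since $w_t\ge c$, we can fix $\beta$ so small that $e^{-\lambda w_t\zeta_t+\beta D_t}$ has conditional mean at most $1-c_2<1$ and a bounded conditional second moment. The second term of $R_t$ vanishes unless $\eta_t>2$, an event of probability at most $2/\Delta$. By the Cauchy-Schwarz inequality,

$$
E[R_t\mid\mathcal F_t]\le(1-c_2)Q_t+C\Delta^{-1/2}e^{-\beta G_t}.
$$

The sequences $Q_{t+1}-Q_t$ and $R_t-E[R_t\mid\mathcal F_t]$ are negligible. Thus (11) gives $\langle Q_t\rangle\le C\gamma/\sqrt\Delta$, and then $\langle R_t\rangle\le C\gamma/\sqrt\Delta$. □

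**Theorem 7** *For every problem with normal outputs and distinct means, there is a constant $C$ such that, for all $\rho>0$, $\Delta\ge1$ and $n_0\ge2$, OCBAss satisfies almost surely*

$$
\liminf_{t\to\infty}\operatorname{Eff}(\alpha(t))\ge1-\frac{C\Delta}{\rho^2},\qquad
\limsup_{t\to\infty}\|\alpha(t)-\alpha^*\|\le\frac{C\sqrt\Delta}{\rho}.
$$

*If the problem is connected, there is $c>0$, depending only on the problem, such that $\alpha(t)\to\alpha^*$ almost surely whenever $\Delta/\rho^2\le c$.*

*Proof.* By enlarging $C$, we may assume $\gamma\le\gamma_0$. Assumption 1 of Lemma 2 is Lemma 5, and assumption 2 follows from convergence of the estimates.

A sum of terms $\mathbf 1\{e_t=e\}(Y_{t+1}-Y_t)$ telescopes over each run of consecutive iterations with pair $e$. Apart from two boundary terms of order $\log t$, its absolute value is at most the corresponding sum of $\chi_t|Y_{t+1}|$. By (10) and Lemmas 4 and 6,

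$$
2\langle\pm f_e\rangle\le\langle\chi_t(C+Z_{t+1})\rangle\le C\gamma.
$$

Lemma 2 applies with $\kappa=C\gamma$ and gives the efficiency bound. Lemma 1(a) gives the distance bound. The last assertion follows from the second part of Lemma 2 and from Lemma 4. □

### 3.3 A Sequential Procedure for Every Noise Level

The role of high noise in Theorem 7 is to make changes of pair rare. This can also be enforced directly.

**Held-Pair OCBAss Allocation Procedure.** Run OCBAss, but perform step 1 only when $t$ is a perfect square. At all other iterations, retain the previous pair and estimated subsets. Perform step 2 at every iteration.

**Theorem 8** *For every problem with normal outputs and distinct means, and all $\rho>0$, $\Delta\ge1$ and $n_0\ge2$, the held-pair procedure satisfies $\alpha(t)\to\alpha^*$ almost surely.*

*Proof.* The proofs of Lemmas 3 and 4 and of (6)–(8) are unchanged. We need a replacement for Lemma 5.

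In each block between consecutive squares, call the member of the pair with fewer replications at the start *small*, and the other *large*, breaking ties arbitrarily. As in Lemma 5, a small design satisfies $n_l\le C\min_jn_j+O(\sqrt t)$ throughout its block. The number $M_t$ of iterations before $t$ that simulate a small design is therefore at most $C\min_jn_j(t)+O(\sqrt t)$.

Sum (6) within each block. There are $O(\sqrt t)$ blocks and $Y_t=O(\log t)$, so

$$
\sum_{s<t:\ l_s\text{ large}}w_s\theta_s=\sum_{s<t:\ l_s\text{ small}}w_s\theta_s+o(t).
$$

By (8) and the martingale strong law, this gives $\sum_{s<t}w_s\le CM_t+o(t)$. At least $t/2-O(1)$ iterations have $w_s\ge c_1$. Hence $M_t\ge ct$, and all proportions are bounded away from zero.

Consequently (10) holds. The telescoping argument of Theorem 7 shows that every $f_e$ is negligible. Since $n$ changes by only $O(\sqrt t)$ within a block, $I_{e_t}(n(t))/\Gamma(n(t))\to1$. Apply Lemma 2 with $\kappa=0$, and then Lemma 1(a). □

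## 4 EXAMPLES

Both examples concern the original OCBAss procedure with $k=4$, $m=2$ and $J=(1,2,3,4)$. Write $X_t=x_{13}(t)-x_{24}(t)$. Each design belongs to exactly one of the pairs $(1,3)$ and $(2,4)$. Let $A_t$ be the coefficient $A_{e,l_t}$ for the one that contains $l_t$.

By (9), apart from an $o(1)$ term, the increment of $X_t$ has conditional mean $\gamma A_t^2$ if $l_t\in\{1,3\}$, and $-\gamma A_t^2$ otherwise.

### 4.1 One Design with a Small Variance

**Theorem 9** *Let $\rho=1$ and $\sigma=(10,\varepsilon,10,10)$, where $0<\varepsilon\le1$. For every $\Delta$ there is a constant $C$, independent of $\varepsilon$ and $n_0$, such that OCBAss satisfies*

$$
\limsup_{t\to\infty}\operatorname{Eff}(\alpha(t))\le C\varepsilon\qquad\text{almost surely}.
$$

*Equal allocation has efficiency greater than $0.24$.*

*Proof.* Constants in this proof depend only on $\Delta$. We have

$$
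I_{14}\ge0.045\min(n_1,n_4),\qquad\min(I_{13},I_{24})\le0.04\min(n_1,n_4).
$$

Thus $(1,4)$ is eventually never hardest. Design 1 is simulated only through $(1,3)$, when $X_t\le0$. Design 4 is simulated only through $(2,4)$, when $X_t\ge0$.

When design 1 is simulated, $I_{13}\le(1+o(1))I_{23}$. By (1), $h_{13,3}\le1/4+o(1)$. Hence $A_t\ge0.14$ at these iterations, and $n_1\le n_3/2$ for all large $t$.

Similarly, $h_{24,4}\ge0.7$ when design 4 is simulated. Comparing $I_{24}$ with $I_{13}$ then gives $n_4\le2n_1$ for all large $t$. The balance equation now yields

$$
n_4\le10n_2/\varepsilon\le(1+o(1))t. \tag{12}
$$

By (1) and (12), $A_t\le0.2$ for all four designs. Moreover,

$$
\sum_{s<t}A_s^2=I_{13}(n(t))+I_{24}(n(t))+o(t)\le n_1(t)+o(t).
$$

Fix $K>0$. Let $M_t^{\rm far}$ count the simulations of design 1 before $t$ with $X_s\le-K$, and let $M_t^{\rm near}$ count its other simulations.

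Let $\psi$ be the nonnegative convex function that vanishes on $[0,\infty)$ and has derivative $\max(-1,x/K)$ for $x<0$. It is 1-Lipschitz, and

$$
\psi(x+u)-\psi(x)\le\psi'(x)u+u^2/(2K).
$$

Apply this to $X_t$ and take conditional means. The linear term is zero for design 4, nonpositive for designs 1 and 3, and at most $C$ for design 2. It is at most $-c$ at the iterations counted by $M_t^{\rm far}$. The quadratic term is at most $CA_t^2/K$. Since $\psi\ge0$, the martingale strong law gives

$$
M_t^{\rm far}\le Cn_2(t)+\frac CKn_1(t)+o(t).
$$

Fix $K$ so that $C/K\le1/2$.

At an iteration counted by $M_t^{\rm near}$, suppose all coordinates of the next $M=\lceil3K/\gamma\rceil+1$ output vectors lie in $[-2.1,-2]$. This has a fixed positive probability. Each simulation of design 1 then has $\theta<0$, so $Y$ stays negative. Since $\gamma=\sqrt\Delta$, it also raises $X$ by at least

$$
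\gamma A_t(4-2.41A_t)-o(1)\ge\gamma/3.
$$

Within $M$ iterations, design 1 therefore ceases to belong to the hardest pair while $Y<0$. Design 2 is simulated next. The martingale strong law gives $M_t^{\rm near}\le Cn_2(t)+o(t)$.

Combining the two counts with (12), we obtain $n_1(t)\le C\varepsilon t+o(t)$. Hence $\Gamma(\alpha(t))\le\alpha_1(t)/25\le C\varepsilon+o(1)$. Equal allocation has rate at least $1/404$, and $\Gamma^*\le1/100$ because $I_{23}(\alpha)\le\alpha_3/100$. Both assertions follow. □

The proof shows that design 3 receives all but an $O(\varepsilon)$ share of the budget.

This problem is connected. To see this, take $v=(3+r,\,r,\,1-r,\,4-r)$, which is feasible in (3) for $0<r<1$. Put

$$
\mu_{13}=100/v_1^2,\qquad\mu_{24}=100/v_4^2,\qquad\mu_{23}=100/v_3^2-100/v_1^2>0.
$$

By continuity, some $r$ satisfies $\varepsilon^2/r^2=\mu_{23}+\mu_{24}$, and then (4) holds. By Theorem 7, multiplying all four standard deviations by a sufficiently large constant changes the limiting efficiency from $O(\varepsilon)$ to exactly 1.

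### 4.2 Sharpness of the High-Noise Bound

**Theorem 10** *There are positive constants $\varepsilon$, $\Delta_1$, $\gamma_1$ and $c$ with the following property. If $\sigma=(1,\varepsilon^2,\varepsilon,1)$, $\Delta\ge\Delta_1$ and $\sqrt\Delta/\rho\le\gamma_1$, then OCBAss satisfies*

$$
\limsup_{t\to\infty}\operatorname{Eff}(\alpha(t))\le1-\frac{c\Delta}{\rho^2}\qquad\text{almost surely}.
$$

*Proof.* Take $\varepsilon\le1/100$, to be fixed below. Until then, unmarked constants are independent of $\varepsilon$, $\gamma$ and $\Delta$.

Keeping only the constraints $(1,3)$ and $(2,4)$ in (3) gives the solution

$$
v=\Big(\frac4{1+\varepsilon},\ \frac{4\varepsilon^2}{1+\varepsilon^2},\ \frac{4\varepsilon}{1+\varepsilon},\ \frac4{1+\varepsilon^2}\Big).
$$

It satisfies the other two constraints strictly, so it equals $v^*$. Thus $\alpha_1^*/\sigma_1=\alpha_3^*/\sigma_3$, and each $\alpha_l^*/\sigma_l$ is close to $1/2$. The four coefficients $A_{e,l}$ of these two pairs are close to 2.

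By Theorem 7, if $\gamma$ is small enough depending on $\varepsilon$, then eventually only these two pairs can be hardest, and

$$
1\le A_t\le3,\qquad0.4/\sigma_{l_t}\le w_t\le0.6/\sigma_{l_t}. \tag{13}
$$

*Frequency of near ties.* The drift of $X_t$ points toward zero. Applying the martingale strong law since its last sign change gives $X_t=o(t)$.

For $\beta\in\{1/2,1\}$, consider $\psi(x)=\log\cosh(\beta x/2)$. Its second derivative lies between constant multiples of $e^{-\beta|x|}$, and $0\le\beta/2-|\psi'(x)|\le Ce^{-\beta|x|}$. For small $\gamma$, Taylor's formula and (9) show that, apart from $o(1)$ terms, the increment of $\psi(X_t)$ has conditional mean between

$$
-C\gamma+ce^{-\beta|X_t|}\qquad\text{and}\qquad-c\gamma+Ce^{-\beta|X_t|}.
$$

These increments are negligible. Hence the upper and lower means of $e^{-\beta|X_t|}$ lie in $[c\gamma,C\gamma]$. Now use

$$
\chi_t\le e^{|X_{t+1}-X_t|-|X_t|},\qquad
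e^{-|x|}\le\mathbf 1\{|x|\le K\}+e^{-K/2}e^{-|x|/2}.
$$

For a sufficiently large absolute constant $K\ge2$, we obtain

$$
\langle\chi_t\rangle\le C\gamma,\qquad\text{and }\ \mathbf 1\{|X_t|\le K\}\text{ has lower mean at least }c\gamma. \tag{14}
$$

*Change of balance during a run.* A *run* is a maximal interval $[a,b)$ of iterations with pair $(1,3)$. By (6), (8) and (13), the induction in Lemma 4 gives

$$
Y_t\ge-3/\varepsilon-Z_t,\qquad Y_b\le\max(Y_s,3)+Z_b\quad(a\le s\le b).
$$

If iteration $a-1$ simulates design 4, then $Y_a\ge-3$. If it simulates design 2, then $w_{a-1}/4\ge0.1/\varepsilon^2\ge3/\varepsilon$, and (8) gives $Y_a\ge-Z_a$. In both cases,

$$
Y_a\ge-3-Z_a,\qquad Y_b-Y_a\le6+Z_a+Z_b.
$$

Call the run *marked* if $Z_a>1/\varepsilon$, or if both $Y_a\ge1/\varepsilon$ and $\eta_a\le2$. In the latter case, $\max(Y_{a+1},3)\le Y_a-0.1/\varepsilon$. Therefore every run satisfies

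$$
Y_b-Y_a\le6+2Z_a+Z_b-\frac{0.1}{\varepsilon}\mathbf 1\{\text{the run is marked}\}. \tag{15}
$$

*Frequency of marked runs.* Suppose $|X_t|\le K$. Consider the event that $\eta_s\le2$ for $t\le s\le t+82$ and that

- $X_s\in[1,2]$ for $s=t+1$ and for $t+42\le s\le t+81$;
- $X_s\in[-2,-1]$ for $t+2\le s\le t+41$ and for $s=t+82$.

By (9) and (13), each required move is ensured by $\eta_s\le2$ together with $\xi_s$ lying in an interval of length at least $c$ within $[-C,C]$. Since $P(\eta_s>2)\le2/\Delta$, the event has conditional probability at least an absolute constant when $\Delta$ is large.

On this event, runs begin at $t+2$ and $t+82$, and all $\theta_s$ lie in $[1/4,4]$. Suppose the first run is not marked. Then $-3-1/\varepsilon\le Y_{t+2}<1/\varepsilon$. Each simulation of design 3 lowers $Y$ by at least $0.1/\varepsilon-o(1)$, so $Y_{t+42}\in[-3/\varepsilon,3]$.

After at most 31 simulations of design 4, design 2 is then simulated. Consequently

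$$
Y_{t+82}\ge0.1/\varepsilon^2-3/\varepsilon-40(2.4)-o(1)\ge1/\varepsilon,
$$

and the second run is marked. By (14) and the martingale strong law, the indicator of the start of a marked run has lower mean at least $c\gamma$.

*Conclusion.* Sum (15) over runs. Using (10), (14) and Lemma 6, we get

$$
2\langle f_{13}\rangle\le\Big(C+\frac{C_\varepsilon}{\sqrt\Delta}-\frac c\varepsilon\Big)\gamma.
$$

Choose $\varepsilon$ small and then $\Delta_1$ large, so that $\langle f_{13}\rangle\le-\gamma$.

The increment of $n_1^2/\sigma_1^2-n_3^2/\sigma_3^2$ at iteration $t$ is $2tf_{13}(t)+O(1)$. Since $f_{13}$ is bounded, summing over a fine partition of $[0,t]$ gives

$$
\limsup_{t\to\infty}\Big(\frac{\alpha_1(t)^2}{\sigma_1^2}-\frac{\alpha_3(t)^2}{\sigma_3^2}\Big)\le-\gamma.
$$

This expression vanishes at $\alpha^*$. Hence $\liminf_t\|\alpha(t)-\alpha^*\|\ge c_\varepsilon\gamma$, and Lemma 1(a) completes the proof. □

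## 5 CONCLUSIONS

For normal outputs with distinct means, the long-run efficiency of OCBAss is governed by how often its hardest pair changes. High noise makes these changes rare. The resulting loss is at most of order $\Delta/\rho^2$, this order is attained, and for connected problems the loss vanishes once $\Delta/\rho^2$ is small enough. One design with a small variance, however, can make the allocation arbitrarily worse than equal allocation. Holding the pair for growing blocks removes the loss at every noise level, without solving an optimization problem or storing dual variables.

These results hold for a fixed problem as the budget tends to infinity. We have not determined how the constants grow with $k$, or whether the original procedure's allocation converges on every problem. Both questions, along with bounds at a finite budget, are left for future work.
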